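# Attainable spectra of preconditioned saddle point linear systems in a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract**

For saddle point systems with a semidefinite leading block and a zero trailing block, a suitably scaled indefinite preconditioner allows the use of Conjugate Gradients in a non-standard inner product. Known estimates enclose the preconditioned eigenvalues in two intervals. We determine exactly which lists can be the whole spectrum, given the dimensions, two-sided bounds for the Schur complement approximation, and a lower bound, possibly zero, for the preconditioned leading block. The spectrum splits into three parts which, after a Möbius transformation, are linked by multiplicative Horn inequalities. When a coercivity constant on the kernel of the constraints is also prescribed, we determine the attainable lists of eigenvalues below one.

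## 1 Introduction

This paper concerns real linear systems with coefficient matrix

$$\mathcal K=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\tag{1}$$

where $B\in\mathbb R^{m\times n}$ has full row rank, and $A$ is symmetric, positive semidefinite, and positive definite on $\ker B$; see [2] for background. Schöberl and Zulehner [12] showed that a suitably scaled indefinite preconditioner makes Conjugate Gradients (CG) applicable to (1), and they bounded the extreme eigenvalues. Tani and Simoncini [13] showed that the spectrum lies in two intervals separated by 1, bounded their inner endpoints, and improved the lower bound.

For positive definite $A$, estimates for this and related preconditioners are due to Zulehner [14] and Notay [11]. Krendl et al. [9] gave sharp bounds for block diagonal preconditioning, and Greif et al. [7] recently analyzed preconditioners of Bramble–Pasciak type. These estimates enclose the spectrum. To our knowledge, the question of which eigenvalues can occur *together* in the setting of [12, 13] has not been answered in the literature.

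Our main result, Theorem 8, gives necessary and sufficient conditions on all $n+m$ eigenvalues, in every dimension. The prescribed data are the two Schur complement constants of [13] and a lower bound $\gamma\ge0$ for the preconditioned leading block. For $\gamma=0$ this is the class of problems in [13], with its two constants for the leading block left free. Theorem 9 adds one of them, the coercivity constant on $\ker B$, and characterizes the $n$ eigenvalues below 1. We do not characterize the whole spectrum when all four constants of [13] are prescribed at once. In that case our conditions remain necessary, and together with Lemma 3 they imply the estimates of [13].

## 2 Indefinite preconditioning in a non-standard inner product

Let $\hat A$ and $\hat S$ be symmetric and positive definite (SPD), and let

$$\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\B&E\end{bmatrix},\qquad A<\hat A,\qquad E:=B\hat A^{-1}B^T-\hat S>0.\tag{2}$$

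We call $(A,B,\hat A,\hat S)$ a *problem*. Its *spectrum* is that of $\widehat{\mathcal K}^{-1}\mathcal K$. For $0\le\gamma<1$ and $0<1/\beta\le s<1$, let $\mathcal C=\mathcal C(\gamma,s,\beta)$ be the class of problems with

$$A\ge\gamma\hat A,\qquad s^{-1}\hat S\le B\hat A^{-1}B^T\le\beta\hat S.\tag{3}$$

We will also consider the condition

$$x^TAx\ge\alpha\,x^T\hat Ax\quad\text{for all }x\in\ker B,\qquad 0<\alpha<1.\tag{4}$$

Throughout, $N=n+m$, $d=n-m$, $\mathcal D=\widehat{\mathcal K}-\mathcal K$ and $\mu(t)=t/(1-t)$. The known results are as follows.

**Theorem 1 ([12, 13])** *For every problem, $\mathcal D$ and $\mathcal D\widehat{\mathcal K}^{-1}\mathcal K$ are SPD, and the spectrum has the form*

$$0<\lambda_1\le\dots\le\lambda_n<1<\lambda_{n+1}\le\dots\le\lambda_N.\tag{5}$$

*Assume also (3), (4) and $A\le a\hat A$ with $a<1$. Then $\bar\lambda\le\lambda_1$ and $\lambda_N\le\beta+\sqrt{\beta^2-\beta}$, where $\bar\lambda$ is the smaller root of $t^2-(2\beta+\alpha-1)t+\alpha\beta$. Moreover, $\mu(\lambda_n)$ and $\mu(\lambda_{n+1})$ satisfy*

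$$\mu^2-\frac{a}{1-a}\,\mu-\frac1{(1-a)(1-s)}\le0.\tag{6}$$

The first assertion justifies CG in the inner product defined by $\mathcal D$. Inequality (6) yields the interior bounds of [13].

A block diagonal congruence preserves the spectrum and the conditions (2)–(4). We may therefore assume either $\hat A=I$ or $\mathcal D=I$. In the second case $\widehat{\mathcal K}=\mathcal K+I$, and $\mathcal K$ has the eigenvalues $\mu(\lambda_i)$, as observed in [13]. The class $\mathcal C$ is closed under direct sums, in which we allow summands with $m=0$.

## 3 Joint spectral estimates

Put $\phi(t)=(1-t)^2/t$ and $h=\beta/(\beta-1)$. Let $\xi_-<\xi_+$ be the roots of $t^2-(2\beta-\gamma(\beta-1))t+\beta$. Then $\gamma<\xi_-<1<\beta<\xi_+$, $\xi_-\xi_+=\beta$, and

$$g(t):=t-\gamma-h\phi(t)=\frac{(t-\xi_-)(\xi_+-t)}{(\beta-1)\,t}.\tag{7}$$

With $\hat A=I$, eliminating the second block of unknowns as in [13] leads to

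$$Q(t)=tI-A-\phi(t)H,\qquad H=B^TE^{-1}B.\tag{8}$$

In $\mathcal C$ we have $hP\le H\le P/(1-s)$, where $P$ is the orthogonal projector onto the range of $B^T$. We begin with an inertia count of a kind familiar for hyperbolic quadratic eigenvalue problems [8].

**Lemma 2** *For $t>0$, the number of negative eigenvalues of $Q(t)$ equals the number of $\lambda_i$ strictly between $t$ and $1$. The nullity of $Q(t)$ equals the number of $\lambda_i$ equal to $t$.*

*Proof:* The normalization $\mathcal D=I$ shows that $t\widehat{\mathcal K}-\mathcal K$ is congruent to $\operatorname{diag}((t-\lambda_i)/(1-\lambda_i))$. Its trailing block $tE$ is SPD, and the corresponding Schur complement is $Q(t)$. ♠

In particular, if a change of the problem decreases $Q(t)$ for all $t>0$, every $\lambda_i$ moves towards 1. It moves strictly if the decrease is strict.

We call $(\lambda_{n+1-j},\lambda_{n+j})$, $1\le j\le m$, the *pairs* of a list (5).

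**Lemma 3** *For a problem in $\mathcal C$ and each of its pairs $(x,y)$,*

$$\gamma\le\lambda_1,\qquad\lambda_N\le\xi_+,\qquad xy\ge1/s,\qquad\mu(x)+\mu(y)\ge\mu(\gamma).\tag{9}$$

*If $A\le a\hat A$ with $a<1$, then also $\mu(x)+\mu(y)\le\mu(a)$. Conversely, let $0<x<1<y$, $1/s\le xy\le\beta$ and $\mu(x)+\mu(y)\ge\mu(\gamma)$. Then $(x,y)$ is the spectrum of a problem in $\mathcal C$ with $n=m=1$.*

*Proof:* For $0<t<\gamma$ we have $Q(t)<0$. For $t>\xi_+$ we have $g(t)<0$, so $Q(t)$ is negative definite on the range of $P$. Lemma 2 gives the first two inequalities.

With $c=\mu(x)+\mu(y)$, direct calculation gives

$$\begin{aligned}Q(x)-Q(y)&=(x-y)\Big[I-\Big(1-\frac1{xy}\Big)H\Big],\\ \frac{Q(x)}{\phi(x)}-\frac{Q(y)}{\phi(y)}&=(\mu(x)-\mu(y))\,[\,c(I-A)-A\,].\end{aligned}\tag{10}$$

For the $j$th pair, the $j$th smallest eigenvalues of $Q(x)$ and $Q(y)$ both vanish. Hence neither matrix in (10) is definite. The first identity gives $1-1/(xy)\ge1-s$. The second gives $\mu(\lambda_{\min}(A))\le c\le\mu(\lambda_{\max}(A))$.

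For the converse take $\hat A=B=1$, $\hat S=1/(xy)$ and $A=c/(1+c)$. Both expressions in (10) vanish and $\phi(x)\ne\phi(y)$, so $Q(x)=Q(y)=0$. ♠

Lemma 3 contains (6). Indeed, $xy\ge1/s$ reads $-\mu(x)\mu(y)\le(1+c)/(1-s)$, so both $\mu(x)$ and $\mu(y)$ satisfy $\mu^2\le c\mu+(1+c)/(1-s)$. Both exceed $-1/(1-s)$, so $c$ may be replaced by $\mu(a)$.

Applying (10) to the scalar function $g$ gives $\mu(\xi_-)+\mu(\xi_+)=\mu(\gamma)$. Therefore every list satisfying (9) has

$$\lambda_{d+1}\ge\xi_-.\tag{11}$$

The remaining conditions involve the set $\mathcal T_m$ of *Horn triples* $(J_1,J_2,J_3)$ of nonempty subsets of $\{1,\dots,m\}$ of equal size [5]. The triple of full sets belongs to $\mathcal T_m$. Write $J_\ell(i)$ for the $i$th smallest element of $J_\ell$. A triple of size $k<m$ belongs to $\mathcal T_m$ if

$$\sum_{i\in F_1}J_1(i)+\sum_{i\in F_2}J_2(i)\le\sum_{i\in F_3}J_3(i)+\tfrac12|F_1|(|F_1|+1)$$

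for all $(F_1,F_2,F_3)\in\mathcal T_k$, with equality for the full triple.

We use the solution of Horn's problem by Klyachko and by Knutson and Tao [5, Theorems 1, 3 and 11], and its extension to matrix inequalities by Friedland and Fulton [6].

**Theorem 4 ([5, 6])** *Let $x,y,z\in\mathbb R^m$ be nonincreasing. There are real symmetric matrices $X,Y,Z$ with these eigenvalues and $Z\le X+Y$ if and only if*

$$\sum_{k\in J_3}z_k\le\sum_{i\in J_1}x_i+\sum_{j\in J_2}y_j\qquad\text{for all }(J_1,J_2,J_3)\in\mathcal T_m.$$

*If $x,y,z$ are partitions, $Z=X+Y$ can be achieved if and only if the Schur function $\mathsf s_x$ occurs in the skew Schur function $\mathsf s_{z/y}$.*

Let $\mathcal H_m$ be the set of triples $(p,q,r)$ of nonnegative, nondecreasing vectors in $\mathbb R^m$ such that

$$\prod_{i\in J_1}p_i\prod_{j\in J_2}q_j\le\prod_{k\in J_3}r_k\qquad\text{for all }(J_1,J_2,J_3)\in\mathcal T_m.\tag{12}$$

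This set is closed. Increasing every $r_k$ makes all the inequalities strict, so the positive triples are dense in it. Part (ii) of the next lemma is closely related to an interpolation result of Bercovici, Li and Timotin [3].

**Lemma 5** *Let $(p,q,r)\in\mathcal H_m$.*

*(i) For any $k$, deleting $p_m$, $q_k$ and $r_k$ gives a triple in $\mathcal H_{m-1}$.*

*(ii) Suppose that all entries are positive and $p_m\le1$. Then there are real symmetric matrices with $Z=X+Y$ such that, for every $k$, the $k$th largest eigenvalue of $Z$ is $-\log r_k$, that of $Y$ is $-\log\max\{q_k,r_k\}$, and that of $X$ lies in $[0,-\log p_k]$.*

*Proof:* By density we may assume positivity in (i) as well. Take $Z\le X+Y$ with eigenvalues $z=-\log r$, $x=-\log p$ and $y=-\log q$.

(i) Compress the three matrices to a hyperplane that contains orthonormal eigenvectors of $Z$ for $z_1,\dots,z_{k-1}$ and of $Y$ for $y_{k+1},\dots,y_m$. By the minimax principle, the eigenvalues of the compressed $Z$ are at least $(z_i)_{i\ne k}$. Those of the compressed $Y$ are at most $(y_i)_{i\ne k}$, and those of the compressed $X$ are at most $(x_i)_{i<m}$. Now apply Theorem 4.

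(ii) Here $X\ge0$. The eigenvalues $y^0$ of $Z-X$ thus satisfy $y^0\le y':=\min(y,z)\le z$ componentwise. We must find $0\le x'\le x$ such that $z$ is the spectrum of a sum of matrices with spectra $x'$ and $y'$.

After a common shift of $y^0,y',z$, all entries are nonnegative. Consider the quadruples $(x,y^0,y',z)$ with $y^0\le y'\le z$ for which $z$ is the spectrum of a sum of matrices with spectra $x$ and $y^0$. They form a rational polyhedral cone, and the desired conclusion is preserved by scaling and by limits. We may therefore assume that all four vectors are partitions.

Lam, Postnikov and Pylyavskyy [10] proved that

$$\mathsf s_{\max(\kappa,\kappa')/\max(\nu,\nu')}\;\mathsf s_{\min(\kappa,\kappa')/\min(\nu,\nu')}-\mathsf s_{\kappa/\nu}\,\mathsf s_{\kappa'/\nu'}$$

is a nonnegative combination of Schur functions for any two skew shapes. For the shapes $z/y^0$ and $y'/y'$ this difference is $\mathsf s_{z/y'}\mathsf s_{y'/y^0}-\mathsf s_{z/y^0}$. Since $\mathsf s_x$ occurs in $\mathsf s_{z/y^0}$, it occurs in $\mathsf s_{x'}\mathsf s_{y'/y^0}$ for some constituent $\mathsf s_{x'}$ of $\mathsf s_{z/y'}$. This forces $x'\le x$, and Theorem 4 concludes the proof. ♠

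We next express attainability through the three polynomials

$$f_1(t)=t(t-\gamma),\qquad f_2(t)=(1-t)^2,\qquad f_3(t)=(\beta-t)(1-t)(t-\gamma).$$

Given a list (5) and vectors $v_1,\dots,v_N\in\mathbb R^m$, the last $m$ of which form a basis, we write

$$\mathcal L(f)=\sum_{i\le n}f(\lambda_i)v_iv_i^T-\sum_{i>n}f(\lambda_i)v_iv_i^T.$$

**Lemma 6** *Consider a list (5) with $\lambda_1>\gamma$.*

*(i) If it is the spectrum of a problem with $A>\gamma\hat A$ and $B\hat A^{-1}B^T<\beta\hat S$, then there are such vectors with $\mathcal L(f_1)=0$, $\mathcal L(f_2)<0$ and $\mathcal L(f_3)>0$.*

*(ii) If there are such vectors with $\mathcal L(f_1)=\mathcal L(f_3)=0$ and $\mathcal L(f_2)\le0$, then it is the spectrum of a problem with $A\ge\gamma\hat A$ and $B\hat A^{-1}B^T=\beta\hat S$.*

*Proof:* Let $U$ be orthogonal and $\mathcal K=U\operatorname{diag}(\mu(\lambda_i))U^T$. Write the last $m$ entries of the $i$th column of $U$ as $(|1-\lambda_i|(\lambda_i-\gamma))^{1/2}v_i$. With the subscript 22 denoting the trailing block,

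$$\begin{gathered}\mathcal L(f_1)=\mathcal K_{22},\qquad(1-\gamma)\mathcal L(f_2)=[(\mathcal K-\mu(\gamma)I)^{-1}]_{22},\\ \mathcal L(f_3)=(\beta-1)I+[(\mathcal K+I)^{-1}]_{22}.\end{gathered}\tag{13}$$

The matrix $\mathcal K-\mu(\gamma)I$ has $n$ positive and $m$ negative eigenvalues. By inertia additivity, its leading block is positive definite exactly when the trailing block of its inverse is negative definite. The semidefinite version follows by perturbation.

(i) Normalize $\mathcal D=I$. The assumptions become $A>\mu(\gamma)I$ and $\hat S^{-1}<(\beta-1)I$. Also $[(\mathcal K+I)^{-1}]_{22}=-\hat S^{-1}$, so (13) gives the three relations. The $v_i$ span $\mathbb R^m$, and $\mathcal L(f_1)=0$ shows that the last $m$ already do.

(ii) After replacing every $v_i$ by $Cv_i$ for a suitable invertible $C$, the vectors arise from an orthogonal $U$ as above. Then $\mathcal K$ has the form (1) with $A\ge\mu(\gamma)I$. It is nonsingular, so $B$ has full rank and $A$ is definite on $\ker B$. Put $\hat A=A+I$. The last relation in (13) gives $B\hat A^{-1}B^T=hI$. With $\hat S=(h-1)I$ we obtain the required problem, for which $\widehat{\mathcal K}=\mathcal K+I$. ♠

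The conditions of Lemma 6 simplify in the variable

$$\omega(t)=\frac{t-\xi_-}{\xi_+-t},\qquad\rho:=\omega(1)^2.$$

The function $\omega$ increases from $-1$ to $+\infty$ on $(-\infty,\xi_+)$. Each $f_\ell$ satisfies $f_\ell(\xi_-)=\rho f_\ell(\xi_+)$. For $f_2$ this is the definition of $\rho$. For $f_1$ it holds because $f_1=hf_2$ at $\xi_\pm$. For $f_3$ it holds because $f_3/f_1=t+\beta/t-1-\beta$ has the same value at $\xi_-$ and $\xi_+$. From $\xi_-\xi_+=\beta$ and the relation for $f_1$ we get

$$\omega(t)\,\omega(\beta/t)=\xi_-/\xi_+,\qquad|\omega(\gamma)|\,\xi_-/\xi_+=\rho.\tag{14}$$

For $\deg f\le3$, define the polynomial $\tilde f$ by $f(t)=(\xi_+-t)^3\tilde f(\omega(t))$. Its constant and cubic coefficients are $f(\xi_-)$ and $f(\xi_+)$, each divided by $(\xi_+-\xi_-)^3$. As the $f_\ell$ are linearly independent,

$$\operatorname{span}\{\tilde f_1,\tilde f_2,\tilde f_3\}=\mathcal V:=\operatorname{span}\{w,\;w^2,\;w^3+\rho\}.\tag{15}$$

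The next lemma is the main step. The idea of deforming a multiplicative eigenvalue problem into an additive one by scaling logarithms is borrowed from Alekseev, Meinrenken and Woodward [1].

Consider nodes $w_i$ indexed by three finite sets. They satisfy $w_i<0$ on $G_1$, $0<w_i<\sqrt\rho$ on $G_2$, and $w_i>\sqrt\rho$ on $G_3$, where $|G_3|=m$. Put $\epsilon_i=-1$ on $G_3$ and $\epsilon_i=1$ elsewhere. We call the nodes *resonant* if, for some $1\le k\le m$, a product of $3k$ of their moduli equals $\rho^k$, with $k$ factors from each set and repetitions allowed. An arbitrarily small change of the nodes in $G_3$ removes all resonances.

**Lemma 7** *For nonresonant nodes the following are equivalent.*

*(a) There are $u_i\in\mathbb R^m$, with $(u_i)_{i\in G_3}$ a basis, such that $\sum_i\epsilon_if(w_i)u_iu_i^T=0$ for all $f\in\mathcal V$.*

*(b) There are matrices $V_\ell$ with $V_\ell V_\ell^T=I_m$ such that the compressions $X_\ell=V_\ell\operatorname{diag}(\log|w_i|)_{i\in G_\ell}V_\ell^T$ satisfy $X_1+X_2+X_3=(\log\rho)I$.*

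*Proof:* Let $(c_1,c_2,c_3)=(-1,\sqrt\rho/2,2\sqrt\rho)$ and $\pi(w)=\prod_\ell(w-c_\ell)$. Then $w,w^2,\pi$ is a basis of $\mathcal V$. For $i\in G_\ell$ put $\delta_i=\log(w_i/c_\ell)$ and $w_i(\tau)=c_\ell \exp(\tau\delta_i)$. For $0<\tau\le1$ these nodes stay in their intervals. They also stay nonresonant, since a resonance means that the corresponding sum of $3k$ numbers $\delta_i$ vanishes.

Define a map with values in triples of symmetric matrices by

$$\Phi(\tau,u)=\Big(\sum_i\epsilon_iw_i(\tau)u_iu_i^T,\ \sum_i\epsilon_iw_i(\tau)^2u_iu_i^T,\ \sum_i\epsilon_i\frac{\pi(w_i(\tau))}{\tau}u_iu_i^T\Big).$$

It is smooth at $\tau=0$, where the last quotient equals $\kappa_\ell\delta_i$ with $\kappa_\ell=c_\ell\pi'(c_\ell)$. Let $\Omega$ be the set of $\tau\in[0,1]$ for which $\Phi(\tau,\cdot)$ has a zero whose $G_3$ vectors form a basis. Such zeros are preserved by invertible changes $u_i\mapsto Cu_i$. Statement (a) says that $1\in\Omega$.

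We have $\epsilon_i\kappa_\ell<0$ for $i\in G_\ell$. The solutions of $\sum\eta_\ell=\sum c_\ell\eta_\ell=0$ are the multiples of $(1/\pi'(c_\ell))_\ell$. Hence, at $\tau=0$ and with $\hat u_i=|\kappa_\ell|^{1/2}u_i$, the first two equations say that $\sum_{G_\ell}\hat u_i\hat u_i^T$ does not depend on $\ell$. We normalize this matrix to $I$. The third equation then reads

$$D_1+D_2+D_3=0,\qquad D_\ell=\sum_{i\in G_\ell}\delta_i\hat u_i\hat u_i^T.\tag{16}$$

Since $|c_1|c_2c_3=\rho$, statement (b) says that $0\in\Omega$.

The set $\Omega$ is closed: if the $G_3$ vectors are normalized to the standard basis, the second equation bounds all the others. It is open in $[0,1]$ by the implicit function theorem, provided that $\partial_u\Phi$ is surjective at each of the zeros considered. Proving this will finish the proof.

Suppose that surjectivity fails. Then there are symmetric $\Theta_1,\Theta_2,\Theta_3$, not all zero, with

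$$\Big(w_i(\tau)\Theta_1+w_i(\tau)^2\Theta_2+\frac{\pi(w_i(\tau))}\tau\Theta_3\Big)u_i=0\quad\text{for all }i.\tag{17}$$

*The case $\tau=0$.* Put $T=\Theta_3$ and $N_\ell=(c_\ell\Theta_1+c_\ell^2\Theta_2)/\kappa_\ell$, so that $(N_\ell+\delta_iT)\hat u_i=0$ on $G_\ell$. Multiplying by $\hat u_i^T$ and summing gives $N_\ell=-TD_\ell$. Thus $T\ne0$, since otherwise all three $\Theta_\ell$ would vanish. By symmetry $T$ commutes with $D_\ell$, and so $(D_\ell-\delta_iI)T\hat u_i=0$.

The vectors $T\hat u_i$, $i\in G_\ell$, span the range of $T$. On that range, the eigenvalues of $D_\ell$ are therefore among the $\delta_i$, $i\in G_\ell$. Taking the trace of (16) on the range of $T$ gives a resonance, a contradiction.

*The case $\tau>0$.* Write $w_i$ for $w_i(\tau)$ and $\theta=\sqrt\rho$. Equation (17) says that $M(w_i)u_i=0$ for a nonzero symmetric matrix polynomial $M$ of degree at most three. The moments $S_k=\sum\epsilon_iw_i^ku_iu_i^T$ satisfy $S_1=S_2=0$ and $S_3=-\rho S_0$. Moreover $\theta S_0=\sum\epsilon_i(\theta-w_i)u_iu_i^T>0$, so we may normalize $S_0=I$. The function

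$$F(\zeta)=\sum_i\frac{\epsilon_iw_i}{\zeta-w_i}\,u_iu_i^T$$

then satisfies $F(\zeta)=-\rho\zeta^{-3}I+O(\zeta^{-4})$ at infinity, and

$$F(0)=-I,\qquad F(\theta)=\frac1\theta\sum_i\frac{\epsilon_iw_i^2}{\theta-w_i}\,u_iu_i^T>0.$$

The product $MF$ has no poles and is bounded at infinity. It is therefore a constant $T$, equal to $-\rho$ times the cubic coefficient of $M$. This matrix is symmetric, and it is nonzero because $F(\zeta)$ is invertible for large $\zeta$. Transposing gives $MF=FM=T$, so $M$ and $F$ commute with $T$.

Restrict everything to the range of $T$, of dimension $k\ge1$. There $F^{-1}=T^{-1}M$ is a symmetric cubic matrix polynomial with leading coefficient $-I/\rho$. It equals $-I$ at 0 and is positive definite at $\theta$. Each of its $k$ ordered eigenvalues thus changes sign on each of $(-\infty,0)$, $(0,\theta)$ and $(\theta,\infty)$. Its determinant has degree $3k$, and so has exactly $k$ roots in each interval, counted with multiplicity. Every root is a pole of $F$, hence a node, and the moduli of the roots have product $\rho^k$. This is again a resonance. ♠

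Given a list satisfying (5) and (9), let $e$ be the number of $\lambda_i$ smaller than $\xi_-$. By (11), $e\le d$. With the convention $\lambda_i=\gamma$ for $i\le0$, define

$$p_k=\frac{\omega(\lambda_{e+1-k})}{\omega(\gamma)},\qquad q_k=\omega(\lambda_{e+k}),\qquad r_k=\omega\Big(\frac\beta{\lambda_{N+1-k}}\Big),\qquad1\le k\le m.\tag{18}$$

These vectors are nonnegative and nondecreasing, and $0<p_k\le1$. They are built from the eigenvalues below $\xi_-$, in $[\xi_-,1)$, and above 1, respectively.

**Theorem 8** *Let $n\ge m\ge1$, $0\le\gamma<1$ and $0<1/\beta\le s<1$. A list (5) is the spectrum of a problem in $\mathcal C(\gamma,s,\beta)$ if and only if it satisfies (9) for every pair and the vectors (18) satisfy the inequalities (12).*

*Proof:* We use the substitution

$$X_1=\log|\omega(\gamma)|\,I-X,\qquad X_2=-Y,\qquad X_3=Z+\log(\xi_-/\xi_+)\,I.\tag{19}$$

By (14), it turns $X_1+X_2+X_3=(\log\rho)I$ into $Z=X+Y$.

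*Necessity.* Lemma 3 gives (9). Since $\mathcal H_m$ is closed, it suffices to prove (12) for arbitrarily close lists with the same $e$.

Replace $A$ by $A+\varepsilon(\hat A-A)$ and $\hat S$ by $(1+\varepsilon)\hat S$, with $\varepsilon>0$ small. This strictly decreases $Q$, so every eigenvalue moves strictly towards 1. The number $e$ is unchanged, no eigenvalue now equals $\gamma$ or $\xi_\pm$, and Lemma 6(i) applies.

Take as nodes the numbers $\omega(\lambda_i)$, together with $m$ copies of $\omega(\gamma)$ and $m$ copies of $-1$. We remove any resonance by slightly changing the $\lambda_i$ with $i>n$, and we rescale $v_i$ to keep $f_1(\lambda_i)v_iv_i^T$ fixed. The three relations of Lemma 6(i) persist.

Put $R_1=-\mathcal L(f_2)/(1-\gamma)^2>0$ and $R_2=\mathcal L(f_3)>0$. The cubic coefficient of $f$ is $-\tilde f(-1)$, and hence

$$\mathcal L(f)+f(\gamma)R_1+\tilde f(-1)R_2=0\qquad\text{for }f=f_1,f_2,f_3.$$

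Write $R_1$ and $R_2$ as sums of $m$ positive semidefinite matrices of rank one, and absorb the positive factors $(\xi_+-t)^3$ into the vectors. By (15) we obtain statement (a) of Lemma 7. Thus (b) holds.

The $m$ smallest moduli in $G_1$ are the numbers $|\omega(\gamma)|p_k$, and those in $G_2$ are the $q_k$. By Cauchy interlacing, the $k$th largest eigenvalues of $X$ and $Y$ in (19) are at most $-\log p_k$ and $-\log q_k$. By (14), that of $Z$ equals $-\log r_k$. Theorem 4 gives (12).

*Sufficiency.* We use induction on $m$. For $m=0$, any positive numbers in $[\gamma,1)$ are realized by $\hat A=I$ and a diagonal $A$.

Suppose first that some pair $(\lambda_{d+k},\lambda_{N+1-k})$ has product at most $\beta$. Lemma 3 realizes this pair. The remaining list satisfies (9), and by (11) it has the same $e$. Its vectors $p$ and $r$ are obtained by deleting $p_m$ and $r_k$. Since $e\le d$, its vector $q$ is componentwise at most $(q_j)_{j\ne k}$. By Lemma 5(i) the induction hypothesis applies, and a direct sum realizes the whole list.

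Suppose now that all pairs have product greater than $\beta$. We first perturb the list, keeping this property and the value of $e$. Decrease $\lambda_{n+1},\dots,\lambda_N$ slightly, which makes (12) strict. Then increase by a much smaller amount any entry equal to $\gamma$ or $\xi_-$. Take as nodes the numbers $\omega(\lambda_i)$ and $m$ copies of $\omega(\gamma)$, and remove resonances by a last small change.

Let $X,Y,Z$ be given by Lemma 5(ii), and define the $X_\ell$ by (19). Then:

- the $k$th smallest eigenvalue of $X_1$ lies between $\log(|\omega(\gamma)|p_k)$ and $\log|\omega(\gamma)|$;
- that of $X_2$ is $\log\max\{q_k,r_k\}$, which lies between $\log\omega(\lambda_{e+k})$ and $\log\omega(\lambda_{d+k})$ because $\beta/\lambda_{N+1-k}<\lambda_{d+k}$;
- the eigenvalues of $X_3$ are $\log\omega(\lambda_i)$, $i>n$.

These are the Cauchy interlacing conditions for the three sets of nodes. They are also sufficient for a symmetric matrix to be a compression of the given diagonal matrix [4]. So (b) of Lemma 7 holds, and hence (a).

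By (15), there are vectors $v_i$ and a matrix $R\ge0$ with $\mathcal L(f_\ell)+f_\ell(\gamma)R=0$ for $\ell=1,2,3$. Since $f_1(\gamma)=f_3(\gamma)=0<f_2(\gamma)$, Lemma 6(ii) realizes the perturbed list.

It remains to let the perturbation tend to zero. By congruence, all the problems just constructed can be given the form $\hat A=I$, $B=[0\ \ I]$, $\hat S=I/\beta$, with $\gamma I\le A<I$. A subsequence of the matrices $A$ converges, and the limit has the prescribed spectrum. That spectrum contains neither 1 nor 0, so $\mathcal D$ and $\mathcal K$ are nonsingular. Hence $A<I$ and $A$ is definite on $\ker B$, so the limit belongs to $\mathcal C$. ♠

If $\lambda_1\ge\xi_-$, all $p_k$ equal 1, and (12) reduces to $\lambda_k\lambda_{N+1-k}\le\beta$ for $1\le k\le m$. The inequalities with more factors are needed only when some eigenvalue lies below $\xi_-$.

We now turn to the constant $\alpha$. Since $Q(\lambda_1)\le0$, every problem with $\lambda_1\ge\alpha$ satisfies (4). Theorem 8 therefore remains exact under (4) for lists with $\lambda_1\ge\alpha$. For general lists we can describe the part below 1. For $\gamma<\alpha$ and $t>\gamma$, put

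$$\chi(t)=\frac{t-\alpha}{t-\gamma},\qquad\psi(t)=\chi(t)\,g(t).$$

**Theorem 9** *Let $n>m\ge1$ and $0\le\gamma<\alpha<1$. Numbers $\lambda_1\le\dots\le\lambda_n<1$ are the $n$ smallest eigenvalues of a problem in $\mathcal C(\gamma,s,\beta)$ satisfying (4) if and only if $\lambda_1>\gamma$, $\lambda_{m+1}\ge\alpha$, $\lambda_{d+1}\ge\xi_-$, and*

$$\psi(\lambda_i)\le\psi(\lambda_{n+1-i}),\qquad1\le i\le\min\{m,d\}.\tag{20}$$

*Proof:* Let $k=\min\{m,d\}$, $t_-=\min\{\alpha,\xi_-\}$ and $t_+=\max\{\alpha,\xi_-\}$. Both $\chi$ and $g$ increase on $(\gamma,1]$. Hence $\psi$ decreases from $+\infty$ to 0 on $(\gamma,t_-]$, is nonpositive on $[t_-,t_+]$, and increases from 0 to $1-\alpha$ on $[t_+,1]$.

For $\sigma,\eta\ge0$ consider the block

$$A=\begin{bmatrix}\alpha&b\\b&\gamma+\sigma+\eta\end{bmatrix},\quad b^2=\sigma(\alpha-\gamma),\qquad H=\begin{bmatrix}0&0\\0&h\end{bmatrix}.\tag{21}$$

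It satisfies $A\ge\gamma I$ and $\det Q(t)=(t-\gamma)(\psi(t)-\eta\chi(t)-\sigma)$.

*Necessity.* Take $\hat A=I$, with $\ker B$ spanned by the first $d$ coordinate vectors. Put $W=A_{21}(A_{11}-\gamma I)^{-1}$. The Schur complement of the leading block of $A-\gamma I$ is positive semidefinite, and $A_{11}\ge\alpha I$. Therefore

$$A\ge A_0:=\gamma I+(\alpha-\gamma)\begin{bmatrix}I\\W\end{bmatrix}\begin{bmatrix}I&W^T\end{bmatrix}.$$

By Lemma 2, each $\lambda_i$ with $i\le n$ is at least the corresponding eigenvalue of the problem with leading block $A_0$ and $\hat S=BB^T/\beta$, for which $H=hP$.

A singular value decomposition of $W$ splits this comparison problem into $k$ blocks (21), with $\eta=0$ and $\sigma_1\ge\dots\ge\sigma_k\ge0$, and into scalar blocks. Below 1, the scalar blocks contribute $d-k$ eigenvalues $\alpha$ and $m-k$ eigenvalues $\xi_-$. Since $A_0<I$, we have $\sigma_i<\psi(1)$. The $i$th block thus contributes $x_i\in(\gamma,t_-]$ and $y_i\in[t_+,1)$ with $\psi(x_i)=\psi(y_i)=\sigma_i$.

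Counting gives the first three conditions, as well as $\lambda_i\ge x_i$ and $\lambda_{n+1-i}\ge y_i$. If $\lambda_i\le t_+$, then $\psi(\lambda_i)\le\sigma_i\le\psi(\lambda_{n+1-i})$. Otherwise (20) follows from the monotonicity of $\psi$ on $[t_+,1]$.

*Sufficiency.* We build a direct sum with $\hat A=I$ and $H=hP$. A number $t\in[\alpha,1)$ is realized by the unconstrained scalar block $A=t$. A number $t\in[\xi_-,1)$ is realized by the constrained scalar block $A=\gamma+g(t)$, $H=h$. We realize $\lambda_{k+1},\dots,\lambda_{n-k}$ by blocks of the first kind if $d>m$, and of the second kind if $d<m$.

Now let $x=\lambda_i$ and $y=\lambda_{n+1-i}$ with $i\le k$, so that $y\ge t_+$. If $x\ge t_-$, use one scalar block of each kind. If $x<t_-$, use (21) with

$$\eta=\frac{\psi(y)-\psi(x)}{\chi(y)-\chi(x)}\ge0,\qquad\sigma=\psi(x)-\eta\chi(x)>0.$$

The $2\times2$ matrix $Q(t)$ is singular at $x$ and $y$, and strictly increasing on $(0,1]$. Each of its two ordered eigenvalues vanishes at most once there, so $I-A=Q(1)>0$. ♠

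We compare Theorem 9 with the lower bound $\bar\lambda$ of Theorem 1. For $\gamma=0$,

$$\psi(t)-\psi(1)=\frac{(1-t)\,(t^2-\beta(1+\alpha)t+\alpha\beta)}{(\beta-1)t^2}.$$

By (20), $\psi(\lambda_1)<\psi(1)$, so $\lambda_1$ exceeds the smaller root $\lambda_*$ of the quadratic factor. Taking $\lambda_2=\dots=\lambda_n$ close to 1 shows that $\lambda_*$ is the exact infimum. This quadratic exceeds the one defining $\bar\lambda$ by $(\beta-1)(1-\alpha)t$. Hence $\lambda_*>\bar\lambda$ for all admissible $\alpha$ and $\beta$.

## 4 Numerical examples

We illustrate the results on small examples that can be checked by hand. Let $\gamma=0$, $\beta=4/3$ and $s=4/5$. Then $\xi_-=2/3$, $\xi_+=2$ and $\omega(t)=(3t-2)/(6-3t)$. The last condition in (9) reads $1/x+1/y\le2$. When $e=1$ we have $p_1=(2-3\lambda_1)/(2-\lambda_1)$.

First let $n=2$, $m=1$ and $(\lambda_2,\lambda_3)=(9/10,\,9/5)$. For $\lambda_1<2/3$, condition (12) is $\frac7{33}p_1\le\frac1{17}$. For $\lambda_1\ge2/3$ it is $\lambda_1\lambda_3\le\beta$. The attainable values are therefore exactly

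$$43/81\le\lambda_1\le20/27.$$

The two larger eigenvalues thus force $\lambda_1>0.53$ with no information on $\alpha$, whereas $\bar\lambda\to0$ as $\alpha\to0$. The left endpoint is attained by $\hat A=I$, $B=[0\ \ 1]$, $\hat S=3/4$ and $A=vv^T$, where $v=(\sqrt{129/200},\sqrt{1309/5400})^T$.

Next let $n=3$, $m=2$ and $(\lambda_2,\dots,\lambda_5)=(4/5,\,9/10,\,8/5,\,9/5)$. For $\lambda_1<2/3$ we have $p=(p_1,1)$, $q=(1/9,7/33)$ and $r=(1/17,1/7)$. The inequalities (12) are

$$p_1q_1\le r_1,\qquad p_1q_2\le r_2,\qquad p_2q_1\le r_2,\qquad p_1p_2q_1q_2\le r_1r_2.$$

The first three require only $\lambda_1\ge8/21$. The last is stronger, and the attainable values are exactly

$$536/1101\le\lambda_1\le20/27.$$

For $\lambda_1<43/81$, no direct sum of smaller problems in $\mathcal C$ has this spectrum. Indeed, one summand would have a square $B$, and its pairs would satisfy $xy\le4/3$ and $1/x+1/y\le2$. Only $(4/5,8/5)$ qualifies, and removing it leaves the first example.

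Finally, let $n>m$ and $\alpha=2/3$, so that $\psi(t)=(3t-2)^2(2-t)/(3t^2)$. Theorem 1 gives $\bar\lambda\approx0.479$, while $\lambda_*\approx0.523$. If it is also known that $\lambda_n\le4/5$, then (20) gives $\psi(\lambda_1)\le1/10$, and so $\lambda_1>0.578$. A wider gap below 1 thus improves the bound on the smallest eigenvalue.
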